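\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\one}{\bm{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\slice}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\err}{err}

\title{Sharp Conditions for Benign Nonconvexity in Wasserstein Distributionally Robust Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

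\begin{document}
\maketitle

\begin{abstract}
Distributionally robust linear classification over a Wasserstein ball amounts to minimizing a regularized ramp loss. Ho-Nguyen and Wright proved that, with a squared Euclidean regularizer, this nonconvex objective has a single stationary point when the features are spherically symmetric, the labels are exact, and there is no intercept. We extend their theorem in two ways. For elliptical features and any regularization weight, we find the exact bound on the condition number below which spurious local minimizers cannot occur, as a function of the label noise rate. Without noise the bound is $(11+2\sqrt{10})/9$. We then drop symmetry. For every log-concave distribution and every transport norm, with an intercept and with label noise, the global minimizer is the only stationary point that is neither nearly constant nor worse than guessing, provided the Wasserstein radius is below a dimension-free threshold. Gaussian examples show that this threshold is optimal up to a constant factor.
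\end{abstract}

\section{Introduction}

A classifier that is accurate on its training distribution may fail when the data are moved slightly. One defense is to minimize the largest misclassification probability over a Wasserstein ball of distributions. Ho-Nguyen and Wright \cite{HW} showed that for linear classifiers this model is a regularized ramp loss problem. The problem is nonconvex, yet in their experiments descent methods reached the same solution from all starting points once the sample was large enough.

They explained this behavior by a uniqueness theorem for spherically symmetric features. Its proof reflects the data across the line spanned by the classifier, so it needs exact symmetry. Their experiments also involve anisotropic features, an intercept and corrupted labels, none of which the theorem covers. In this paper we ask how far the benign behavior extends, and where it ends.

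\subsection{Problem description}

Let $x$ have a density on $\bbR^d$, $d\ge2$. The clean label is $y_0=\sign((w^*)^\top x+b^*)$, where $w^*\ne0$. The observed label $y$ is obtained by flipping $y_0$ with probability $\eta\in[0,1/2)$, independently of $x$. We write $\beta:=1-2\eta$. The ramp loss is $L(z):=\min\{1,\max\{0,1-z\}\}$. Given a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, a weight $\eps>0$ and an exponent $k\in[1,2]$, we minimize
\begin{equation}\label{eq:F}
F(w,b):=\frac{\eps}{k}\|w\|_*^k+R(w,b),\qquad R(w,b):=\bbE\,L(y(w^\top x+b)).
\end{equation}
For $k=1$, this is the distributionally robust problem over the Wasserstein ball of radius $\eps$, in which features are transported at cost $\|\cdot\|$ and labels are held fixed \cite[Theorem 3.1]{HW}. The experiments and the landscape analysis of \cite{HW} use $k=2$ and the Euclidean norm, which we denote by $|\cdot|$.

In the \emph{homogeneous} problem, $b^*=0$ and $b$ is fixed at $0$. A \emph{stationary point} is a point with $w\neq0$ at which $-\nabla R$ is a subgradient of the regularizer. The \emph{error} of a classifier with $w\ne0$ is
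\begin{equation}\label{eq:err}
\err(w,b):=\bbP[y(w^\top x+b)\le0]=\eta+\beta\,\bbP[\sign(w^\top x+b)\ne y_0].
\end{equation}
Since $r\mapsto L(rz)$ is convex on $[0,\infty)$ for every $z$, both $R$ and $F$ are convex along rays from the origin. In the homogeneous problems below we have $\inf F<F(0)$. The origin therefore has a direction of linear descent and needs no further attention.

Our starting point is \cite[Theorem 5.6]{HW}: \emph{if $x$ is spherically symmetric, $\eta=0$, $k=2$ and the norm is Euclidean, then the homogeneous problem has exactly one stationary point, a positive multiple of $w^*$.}

\subsection{Contributions and outline}

In Section~\ref{sec:ell} we treat the homogeneous Euclidean problem with $k=2$ for all $\eps>0$. We allow elliptical features with any radial law, and any noise rate. Theorem~\ref{thm:ell} shows that if the scatter matrix has condition number below an explicit number $\kappa^*(\eta)>1$, then the global minimizer is the only local minimizer. For $\eta=0$ it is the only stationary point. The theorem of \cite{HW} is the case of condition number $1$ and $\eta=0$. Proposition~\ref{prop:ell} shows that $\kappa^*(\eta)$ cannot be increased, for any $\eta$.

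In Section~\ref{sec:lc} we allow any log-concave distribution, any norm, any $k\in[1,2]$, and an intercept. Let $\smin$ and $\smax$ be the smallest and largest standard deviations of $w^\top x$ over $\|w\|_*=1$. Theorem~\ref{thm:lc} proves uniqueness, apart from nearly constant classifiers and classifiers with error above $1/2$, when
\[
\eps\le c\,(\beta\smin)^{k+1}/\smax .
\]
The constant $c$ depends only on a lower bound for the class probabilities. In the centered, homogeneous, noise-free case there are no exceptions, and $F$ has exactly one stationary point. Proposition~\ref{prop:lc} shows that spurious local minimizers can appear once $\eps$ exceeds this bound by a constant factor.

Like the theorem of \cite{HW}, our results concern the population objective. We make no uniqueness claim for finite samples. For nonsmooth losses such a transfer can fail \cite{WDJ}.

\subsection{Related work}

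Apart from \cite{HW}, the closest work is that of Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ}. They minimize a ramp or sigmoid loss of prescribed small width over the unit sphere. For a class of distributions that includes the isotropic log-concave ones, they show that all stationary points are close to $\pm w^*$, even under Massart noise. They do not count these points or compare their values. Our Lemma~\ref{lem:loc} borrows their idea of estimating the gradient on a band in a two-dimensional marginal. In our problem the width of the band is itself a variable, and an anisotropic regularizer pulls the classifier away from $w^*$. Wang, Zarifis and Diakonikolas \cite{WZD} prove gradient alignment on the sphere for many losses, including halfspace losses with standard Gaussian features.

The plan of confining stationary points to a region and proving convexity there is familiar from Mei, Bai and Montanari \cite{MBM}, who treat smooth losses. Shen and Jiang \cite{SJ} prove convexity of Wasserstein chance constraints with a Gaussian reference distribution. The relevant random vector here is $yx$, which is not Gaussian even when $x$ is. Our threshold $\kappa^*$ is analogous to the sharp restricted isometry thresholds in matrix recovery \cite{ZSL}. The effect of random label flips on \eqref{eq:F} was discussed informally in \cite[Section 5]{HW}.

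\section{Benign Nonconvexity on Elliptical Data}\label{sec:ell}

In this section we find how much anisotropy can be tolerated when nothing is assumed about $\eps$ or the radial law. We write $\cond(\cdot)$ for the ratio of the extreme eigenvalues of a positive definite matrix.

\begin{assumption}\label{ass:ell}
The problem is homogeneous, $k=2$, and the norm is Euclidean. For some positive definite $\Sigma$, the vector $\Sigma^{-1/2}x$ is spherically symmetric about $0$.
\end{assumption}

Put $\omega:=1/(1+\beta)$ and define
\begin{equation}\label{eq:kappa}
\kappa^*(\eta):=\min_{g\ge0}\ \cond\begin{pmatrix}1&g\\ g&\omega+4g^2\end{pmatrix}.
\end{equation}
Taking $g=0$ shows that $\kappa^*\le1+\beta$. The condition number $\kappa$ of the matrix in \eqref{eq:kappa} satisfies $(\kappa+1)^2/\kappa=(1+\omega+4g^2)^2/(\omega+3g^2)$, which is smallest at $g^2=\max\{0,3-5\omega\}/12$. Hence
\[
\kappa^*+\frac1{\kappa^*}=\frac{10}3-\frac{8}{9(1-\eta)}\quad\text{if }\eta\le\frac16,
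\qquad\quad \kappa^*=2(1-\eta)\quad\text{if }\eta\ge\frac16 .
\]
In particular, $\kappa^*(0)=(11+2\sqrt{10})/9\approx1.925$.

After a linear change of variables, $x$ is spherically symmetric, $y_0=\sign(e^\top x)$ for a unit vector $e$, and
\[
F(w)=\tfrac12w^\top Aw+R(w),\qquad A:=\eps\Sigma^{-1}.
\]

\subsection{The risk in polar coordinates}

Write $w=ru$ with $r>0$ and $|u|=1$, and let $\theta\in[0,\pi]$ be the angle between $u$ and $e$. In this section,
\[
c:=\cos\theta,\qquad s:=\sin\theta,\qquad \tau:=s/(1+|c|).
\]
Choose a unit vector $n\perp u$ with $e=cu+sn$. The error of $w$ is $\eta+\beta\theta/\pi$, so it is below $1/2$ exactly when $c>0$.

Let $\rho$ be the length of the projection of $x$ onto a fixed two-dimensional subspace, and let $J(q):=\bbE\min\{q\rho,1\}$. Since $\rho$ has no atoms, $J$ has the continuous derivative $J'(q)=\bbE[\rho\one(q\rho<1)]$ for $q>0$, and $J'(0)=\bbE\rho$.

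\begin{lemma}\label{lem:polar}
The risk depends only on $(r,\theta)$ and is continuously differentiable for $w\ne0$, with $R_\theta=(\beta/\pi)J(rs)$. Define
\[
a:=-R_r/r,\qquad g:=R_\theta/r^2,\qquad \lambda:=\beta J'(rs)/(\pi r).
\]
Then $\nabla R(w)=-r(au+gn)$, and
\begin{equation}\label{eq:key}
0\le\lambda s\le g,\qquad \beta\tau a\le g,\qquad \beta a\le(|c|+\beta c)\lambda+\tau g .
\end{equation}
If $s=0$ and $\bbE\rho=\infty$, then \eqref{eq:key} holds with every sufficiently large finite $\lambda$.
\end{lemma}
\begin{proof}
The projection of $yx$ onto the span of $u$ and $n$ has the form $\rho(u\cos\psi+n\sin\psi)$. The angle $\psi$ is independent of $\rho$ and has density $(1+\beta\sign\cos(\psi-\theta))/(2\pi)$. Thus
\[
R=\frac1{2\pi}\bbE\int_0^{2\pi}L(r\rho\cos\psi)\,(1+\beta\sign\cos(\psi-\theta))\,d\psi .
\]
For fixed $\rho$ the integral is $C^1$ in $(r,\theta)$, with derivatives that are locally bounded uniformly in $\rho$. We may therefore differentiate under the expectation. This gives
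\[
R_\theta=(\beta/\pi)\,\bbE[L(-r\rho s)-L(r\rho s)]=(\beta/\pi)J(rs).
\]
As $R_\theta$ vanishes when $s=0$, the risk is $C^1$ as a function of $w\neq0$, with the stated gradient.

Let $v_0:=\max\{0,1-(r\rho)^{-2}\}^{1/2}$. Differentiating in $r$ and substituting $v=\sin\psi$, we get
\begin{equation}\label{eq:Rr}
-R_r=\frac1{2\pi}\bbE\Big[\rho\int_{v_0<|v|<1}(1+\beta\sign(v+c))\,dv\Big].
\end{equation}
The inner integral is at most the integral over $[-1,1]$, which is $2(1+\beta c)$. If $r\rho s\ge1$, then $v_0\ge|c|$, the inner integral equals $2(1-v_0)$, and
\[
\rho(1-v_0)=\frac{1}{r^2\rho(1+v_0)}\le\frac{\tau}{r}.
\]
Moreover $g-\lambda s=\beta\,\bbP[r\rho s\ge1]/(\pi r^2)\ge0$. Splitting \eqref{eq:Rr} according to whether $r\rho s<1$, we obtain
\[
\beta a\le(1+\beta c)\lambda+\tau(g-\lambda s).
\]
Since $\tau s=1-|c|$, this is the third inequality in \eqref{eq:key}. Multiplying it by $\tau$ and using $\tau(1+\beta c)\le s$ and $\tau\le1$ gives the second. The last claim is immediate unless $\beta=1$ and $c=-1$, and in that case $a=0$ by \eqref{eq:Rr}.
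\end{proof}

The condition number enters through the next lemma.

\begin{lemma}\label{lem:matrix}
Let $A$ be positive definite, with extreme eigenvalues $\mu_-\le\mu_+$ and $\cond(A)<\kappa^*$. Suppose that $Au=u+gn$, where $u,n$ are orthonormal and $g\ge0$. Then
\begin{equation}\label{eq:eig}
g\le\beta/2,\qquad \mu_->\omega(1+g^2/\beta),\qquad \mu_+<1+\beta-g^2/\beta .
\end{equation}
Furthermore, in an orthonormal basis that begins with $u,n$, we have $A\succeq B\oplus\mu_-I$, where
\[
B=\begin{pmatrix}1&g\\ g&X\end{pmatrix},\qquad X>\omega+\max\{4,\,1+2/\beta\}\,g^2 .
\]
\end{lemma}
\begin{proof}
We have $\mu_-\le1\le\mu_+<(1+\beta)\mu_-$, so $\mu_+-\mu_-<\beta$ and $g\le(\mu_+-\mu_-)/2\le\beta/2$. Expanding $u^\top(\mu_+I-A)(A-\mu_-I)u\ge0$ gives $(\mu_+-1)(1-\mu_-)\ge g^2$. Hence $\mu_+\ge1+g^2/\beta$ and $\mu_-\le1-g^2/\beta$. Together with $\mu_+<(1+\beta)\mu_-$, this proves \eqref{eq:eig}.

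If $\mu_-=1$, then $g=0$ and we take $B=I$. Otherwise let $v=(A-\mu_-I)u$. The Cauchy--Schwarz inequality for the form $A-\mu_-I$ gives $A\succeq\mu_-I+vv^\top/(1-\mu_-)$. The right side has the form $B\oplus\mu_-I$, and its eigenvalues lie in $[\mu_-,\mu_+]$. Thus $\cond(B)<\kappa^*\le1+\beta$, which forces $X>\omega$.

If $X\le\omega+4g^2$, we could decrease $g$ until equality holds. This does not increase $\cond(B)$, so it contradicts \eqref{eq:kappa}. Finally, with $\kappa=1+\beta$, the inequality $\cond(B)<\kappa$ reads $(\kappa X-1)(\kappa-X)>(\kappa+1)^2g^2$. Its left side is at most $(\kappa^2-1)(X-\omega)$, so $X-\omega>(1+2/\beta)g^2$.
\end{proof}

\subsection{Uniqueness of the local minimizer}

We first determine the type of each stationary point. The risk need not be twice differentiable, so we compare it with a function that has a second-order expansion.

\begin{lemma}\label{lem:type}
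Suppose that $\cond(A)<\kappa^*$, and let $w$ be a stationary point. Then $c\ne0$. If $c>0$, then $w$ is a strict local minimizer. If $c<0$, then $\eta>0$ and $w$ is not a local minimizer.
\end{lemma}
\begin{proof}
Stationarity means that $Au=au+gn$, so $a>0$. Dividing $F$, and with it $A,R,a,g,\lambda$, by this number, we may assume that $a=1$. By \eqref{eq:key} and \eqref{eq:eig},
\begin{equation}\label{eq:tau}
\tau\le g/\beta\le1/2,\qquad \tau g\le g^2/\beta\le\beta/4 .
\end{equation}
In particular $c\ne0$. If $s=0$ and $\bbE\rho=\infty$, we take $\lambda$ large and finite. Since $J(q)/q\to\infty$ as $q\downarrow0$, the expansions below then hold as inequalities in the required direction.

\emph{The case $c<0$.} By \eqref{eq:key} and \eqref{eq:tau}, $(1-\beta)|c|\lambda\ge\beta-g^2/\beta>0$. Hence $\eta>0$, and \eqref{eq:eig} gives $|c|\lambda>\mu_+-1$. Since $R_{\theta\theta}=r^2\lambda c$, the second derivative of $F$ along the circle $r(u\cos\psi+n\sin\psi)$ at $\psi=0$ is
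\[
r^2(n^\top An-1+\lambda c)<0 .
\]

\emph{The case $c>0$.} Convexity along rays gives, for all $(r',\theta')$,
\[
R(r',\theta')\ge R(r,\theta)+R_r(r,\theta)(r'-r)+\int_\theta^{\theta'}R_\theta(r',\psi)\,d\psi .
\]
The right side has the same value and gradient as $R$ at $w$. It has a second-order expansion there, because $J$ is $C^1$. For a function $f(r,\theta)$ and $s>0$, the Hessian in a basis beginning with $u,n$ is
\begin{equation}\label{eq:polarH}
\begin{pmatrix}f_{rr}&f_\theta/r^2-f_{r\theta}/r\\ f_\theta/r^2-f_{r\theta}/r&f_r/r+f_{\theta\theta}/r^2\end{pmatrix}
\oplus\Big(\frac{f_r}r+\frac{c f_\theta}{sr^2}\Big)I .
\end{equation}
For our lower bound, the scalar in the last block is $gc/s-1\ge\lambda c-1$. Its Hessian is therefore at least
\[
H:=\begin{pmatrix}0&g-\lambda s\\ g-\lambda s&\lambda c-1\end{pmatrix}\oplus(\lambda c-1)I .
\]
When $s=0$, the integral is $(1+o(1))\lambda r^2\theta'^2/2$, and the Hessian equals $H$. It remains to show that $A+H\succ0$. By Lemma~\ref{lem:matrix}, it suffices to prove
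\begin{equation}\label{eq:need}
\mu_->1-\lambda c,\qquad X>1-\lambda c+(2g-\lambda s)^2 .
\end{equation}

From \eqref{eq:key} we have $\lambda c\ge\omega(\beta-\tau g)$, that is, $1-\lambda c\le\omega(1+\tau g)$. With \eqref{eq:eig} and \eqref{eq:tau}, this gives the first inequality in \eqref{eq:need}. For the second, $s\ge2\tau c$ and $\lambda c\ge3\omega\beta/4$ imply $\lambda s\ge\frac32\omega\beta\tau$. Also $(2g-\lambda s)^2\le4g^2-3g\lambda s$, since $0\le\lambda s\le g$. Therefore
\[
1-\lambda c+(2g-\lambda s)^2\le\omega+4g^2+\omega\tau g\,(1-\tfrac92\beta).
\]
If $\beta\ge1/3$, the right side is at most $\omega+4g^2$. If $\beta<1/3$, it is at most $\omega+(4+1/\beta)g^2\le\omega+(1+2/\beta)g^2$. In both cases it is smaller than $X$.
\end{proof}

To count the stationary points, we minimize out the length of $w$. Let
\[
\Phi(u):=\min_{r\ge0}F(ru),\qquad \mathcal H:=\{u:|u|=1,\ e^\top u\ge0\}.
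\]

\begin{lemma}\label{lem:Phi}
The function $\Phi$ is $C^1$ near $\mathcal H$ on the unit sphere. Its critical points in $\mathcal H$ correspond bijectively to the stationary points of $F$ with $c\ge0$, and this correspondence preserves local minimizers and strict local minimizers. If $\cond(A)<1+2\beta$, then $e^\top\nabla\Phi<0$ on the boundary of $\mathcal H$.
\end{lemma}
\begin{proof}
For $u$ near $\mathcal H$, the function $r\mapsto F(ru)$ is strongly convex and initially decreasing. Its minimizer $r(u)$ is thus unique, positive and continuous in $u$. The envelope theorem gives $\nabla\Phi(u)=r(u)\nabla F(r(u)u)$, and the first two claims follow. On the boundary we have $n=e$ and $\tau=1$, and at $r=r(u)$ we have $a=u^\top Au\ge\mu_-$. By \eqref{eq:key},
\[
e^\top\nabla\Phi(u)=r^2(e^\top Au-g)\le r^2\big((\mu_+-\mu_-)/2-\beta\mu_-\big)<0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:ell}
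Suppose that Assumption~\ref{ass:ell} holds and $\cond(\Sigma)<\kappa^*(\eta)$. Then, for every $\eps>0$, the function $F$ has exactly one local minimizer. It is the global minimizer, and it is the only stationary point with error at most $1/2$. If $\eta=0$, it is the only stationary point.
\end{theorem}
\begin{proof}
Since $F$ is continuous and coercive, it has a global minimizer, which is nonzero and hence stationary. By Lemmas~\ref{lem:type} and~\ref{lem:Phi}, it suffices to show that $\Phi$ has at most one critical point in $\mathcal H$, and we know that each one is a strict local minimizer. We use the classical mountain pass argument.

Suppose that $u_0\ne u_1$ are critical points. Let $m$ be the infimum of the levels $m'$ for which they lie in one component of $\mathcal H\cap\{\Phi\le m'\}$. The intersection $K$ of these nested components is compact and connected, contains $u_0$ and $u_1$, and lies in $\{\Phi\le m\}$. A critical point at level $m$ is isolated in $\{\Phi\le m\}$, so it does not belong to $K$.

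Let $S_h(u)$ be the normalization of $u-h\nabla\Phi(u)$. For small $h>0$, this continuous map sends $\mathcal H$ into itself, by Lemma~\ref{lem:Phi}. Since $\nabla\Phi\neq0$ on $K\cap\{\Phi=m\}$, compactness gives $\max_{S_h(K)}\Phi<m$ for small $h$. But $S_h(K)$ is connected and contains $u_0$ and $u_1$, contrary to the definition of $m$.
\end{proof}

\begin{remark}\label{rem:noise}
If $\Sigma=I$, stationarity forces $g=0$, so the minimizer is a positive multiple of $w^*$ for every $\eta<1/2$. If also $\eta>0$, then the minimizer of $F$ on the ray through $-w^*$ is a second stationary point. The last sentence of Theorem~\ref{thm:ell} therefore needs $\eta=0$.
\end{remark}

\subsection{Sharpness of the threshold}

The extremal examples consist of a cluster near the origin and a second cluster far away.

\begin{proposition}\label{prop:ell}
For every $\eta\in[0,1/2)$ and $\kappa>\kappa^*(\eta)$, there is an instance of Assumption~\ref{ass:ell} with $d=2$ and $\cond(\Sigma)<\kappa$ in which $F$ has a nonglobal local minimizer with error below $1/2$.
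\end{proposition}
\begin{proof}
We may assume that $\kappa<1+2\beta$. By \eqref{eq:kappa} and continuity, there are $g_0>0$ and $X<\omega+4g_0^2$ such that $\left(\begin{smallmatrix}1&g_0\\ g_0&X\end{smallmatrix}\right)$ is positive definite with condition number below $\kappa$. Define $p\in(0,1)$ by $4\omega\beta p/(1-p)=g_0$.

Fix a unit vector $u$ at a small angle $\theta>0$ from $e$. Let $\rho=|x|$ be uniform on $[0,1/2]$ with probability $1-p$, and uniform on $[2/s,3/s]$ with probability $p$. Then $R$ is smooth near $u$. The second component contributes $(p/\pi)\bbE[\rho-(\rho^2-r^{-2})^{1/2}\mid\rho>1]$ to \eqref{eq:Rr}. This contribution and its $r$-derivative are $O(s)$. Hence, at $w=u$,
\[
a=\frac{(1+\beta c)(1-p)}{4\pi}+O(s),\quad \lambda=\frac{\beta(1-p)}{4\pi},\quad g=\lambda s+\frac{\beta p}{\pi},\quad R_{rr}=O(s).
\]
As $\theta\to0$, we have $g/a\to g_0$ and $\lambda/a\to1-\omega$. Take $\eps=1$ and $A=\left(\begin{smallmatrix}a&g\\ g&aX\end{smallmatrix}\right)$ in the basis $u,n$. Then $u$ is stationary, $\cond(A)<\kappa$ for small $\theta$, and \eqref{eq:polarH} gives
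\[
\frac1a\nabla^2F(u)\to\begin{pmatrix}1&2g_0\\2g_0&X-\omega\end{pmatrix}.
\]
This matrix has negative determinant. For small $\theta$, the point $u$ is therefore a strict local maximizer of $\Phi$.

The point $u$ divides the half circle $\mathcal H$ into two arcs. By Lemma~\ref{lem:Phi}, the minimum of $\Phi$ on each arc is attained only in its interior. This gives two local minimizers of $F$ with error below $1/2$. If their values agree, perturb $A$ by adding a small multiple of $(e^\top w)(n^\top w)$ to $F$. This raises the minimum on one arc and lowers it on the other, while both minima remain interior.
\end{proof}

\section{Benign Nonconvexity on Log-Concave Data}\label{sec:lc}

We now return to \eqref{eq:F} with a general norm, a general $k\in[1,2]$ and an intercept. With an intercept, some classifiers must be excluded. For instance, if $x$ is bounded, then every $(0,b)$ with $|b|>1$ is a local minimizer. We identify $(w,b)$ with the affine function $\ell(x)=w^\top x+b$.

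\begin{definition}
Let $\gamma>0$. An affine function $\ell$ is \emph{$\gamma$-balanced} if $\bbP[\ell>0]\ge\gamma$ and $\bbP[\ell<0]\ge\gamma$.
\end{definition}

\begin{assumption}\label{ass:lc}
The vector $x$ has a log-concave density $f$, and $\ell^*(x):=(w^*)^\top x+b^*$ is $2\gamma$-balanced.
\end{assumption}

Any smaller $\gamma$ also satisfies the assumption, so the excluded classifiers can be made as close to constant as we wish. In this section, $c$ and $C$ denote positive constants that depend only on $\gamma$ and may change from line to line. The small parameter of the analysis is $\delta/\beta$, where
\[
\delta:=(\eps\smax)^{1/(k+1)}/\smin .
\]

After an affine change of variables, $x$ is isotropic, that is, it has mean zero and identity covariance. The regularizer becomes $\Omega(w)=\eps N(w)^k/k$, where $N$ is a norm with
\begin{equation}\label{eq:N}
|w|/\smax\le N(w)\le|w|/\smin .
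\end{equation}
We scale $\ell^*$ so that $|\nabla\ell^*|=1$. For affine $h$, we write $\|h\|_P^2:=\bbE h^2=|\nabla h|^2+h(0)^2$.

We use the following standard facts, for which see \cite[Section 5]{LV}. Marginals of log-concave functions are log-concave. A halfspace containing the mean has probability at least $1/\mathrm e$. Every isotropic log-concave density $f_2$ on $\bbR^2$ satisfies, with absolute constants,
\begin{equation}\label{eq:LV}
f_2(v)\ge c\ \text{ for }|v|\le1/9,\qquad f_2(v)\le C\exp(-c|v|)\ \text{ for all }v.
\end{equation}
(The decay follows from the lower bound and $f_2\le C$. Indeed, $\{f_2\ge c/2\}$ is a convex set of bounded area containing a fixed disc, so it has bounded diameter, and log-concavity along rays gives the rest.)

\subsection{Curvature of the risk}

For nonconstant $\ell$, define
\[
t:=1/|w|,\qquad T:=\min\{t,1\},\qquad U:=t\ell,\qquad u:=\nabla U,\qquad
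\slice{\psi}_s:=\int_{\{U=s\}}\psi f\,dS ,
\]
where $dS$ is surface measure. We call an affine function $Z$ \emph{tangential} if $u^\top\nabla Z=0$ and $\|Z\|_P=1$.

\begin{lemma}\label{lem:slice}
Let $\ell$ be $(\gamma/2)$-balanced and let $Z$ be tangential. Then $\|U\|_P\le C$, and:
\begin{enumerate}
\item[(a)] $\slice{|Z|^j}_s\le C$ for all $s$ and $0\le j\le4$;
\item[(b)] for one choice of sign, $\slice{\one(\pm Z\ge c)}_s\ge c$ for all $|s|\le c$;
\item[(c)] $|\slice{Z^j}_s-\slice{Z^j}_0|\le C\min\{|s|,1\}$ for all $s$ and $j=0,1,2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $U=u^\top x-s_0$, where by symmetry we may assume $s_0\ge0$. Write $Z=\alpha_1V+\alpha_0$, where $V=n^\top x$ for a unit vector $n\perp u$ and $\alpha_0^2+\alpha_1^2=1$. Let $f_2$ be the density of $(u^\top x,V)$. Part (a) follows from \eqref{eq:LV}.

By (a), $\bbP[U\ge c]\ge\gamma/4$. By \eqref{eq:LV}, at least half of this mass lies in a disc of radius $C$. Hence there is a point $v$ with $v_1\ge s_0+c$, $|v|\le C$ and $f_2(v)\ge c$. In particular $s_0\le C$, which bounds $\|U\|_P$. By log-concavity, $f_2\ge c$ on the disc with center $(s_0/v_1)v$ and radius $(1-s_0/v_1)/9\ge c$. Thus $f_2\ge c$ on a rectangle $\{|U|\le c,\ V\in I\}$, where $I\subset[-C,C]$ is an interval of length at least $c$.

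The function $z\mapsto\alpha_1z+\alpha_0$ is $1$-Lipschitz and has absolute value at least $c$ at an endpoint of $I$. This proves (b).

For (c), let $z_0$ be the midpoint of $I$. The functions of $s$ given by $\slice{1}_s$ and by $\slice{\max\{0,\pm(V-z_0)\}^j}_s$, $j=1,2$, are marginals of log-concave functions. They lie between $c$ and $C$ for $|s|\le c$. Their logarithms are bounded and concave there, so the functions are $C$-Lipschitz on the middle half of that interval. Each $\slice{Z^j}_s$ is a linear combination of them with bounded coefficients. This proves (c) for small $|s|$, and (a) covers the remaining $s$.
\end{proof}

To describe the position of $\ell$ relative to the target, write
\[
\ell^*=\chi U+\varphi Z,\qquad \chi:=u^\top\nabla\ell^*,\qquad \varphi\ge0,
\]
with $Z$ tangential. From now on $Z$ denotes this function; if $\varphi=0$, any linear tangential $Z$ will do. Note that $1-\chi^2\le\varphi^2$. Let $\varsigma:=1$ if $\chi\ge0$ and $\varsigma:=-1$ otherwise, and set
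\[
p:=(1+\varsigma\beta)/2,\qquad W:=\{U\neq0,\ y_0\ne\varsigma\sign U\}.
\]
Up to a null set, $W=\{\varsigma UZ<0,\ |\chi U|<\varphi|Z|\}$, and $y_0=\sign Z$ on $W$. For $U\ne0$ we have
\begin{equation}\label{eq:q}
q(x):=\bbP[y=\sign U\mid x]=p-\varsigma\beta\one_W .
\end{equation}
If $|\chi|\ge1/2$, then $W\subset\{|U|\le2\varphi|Z|\}$. By Lemma~\ref{lem:slice}(a) and Markov's inequality, $\slice{\one_W}_s\le C\min\{1,(\varphi/s)^4\}$, and so
\begin{equation}\label{eq:W}
\bbP[W]\le C\varphi,\qquad \bbE[|U|\one_W]\le C\varphi^2 .
\end{equation}
By dominated convergence, $R$ is $C^1$ at nonconstant $\ell$. Its derivative in the direction of an affine $h$ is $-G(h)$, where
\[
G(h):=\bbE[yh\one(0<y\ell<1)].
\]

\begin{lemma}\label{lem:curv}
Along a segment of nonconstant affine functions with direction $h$, the derivative of $R$ is absolutely continuous, and the second derivative at almost every point $\ell$ is
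\[
Q_\ell(h):=t\big(\slice{qh^2}_t+\slice{qh^2}_{-t}-\slice{h^2}_0\big).
\]
Suppose that $\ell$ is $(\gamma/2)$-balanced and $|\chi|\ge1/2$. Write $h=a\ell+\nu Y$ with $Y$ tangential. Then
\begin{equation}\label{eq:curv}
\Big|\frac{Q_\ell(h)}t-2pa^2\slice{1}_0-\varsigma\beta\nu^2\slice{Y^2}_0\Big|
\le C\Big(pT+\beta\frac{\varphi^2}{t^2}\Big)(a^2+\nu^2),
\end{equation}
and both $\slice1_0$ and $\slice{Y^2}_0$ are at least $c$.
\end{lemma}
\begin{proof}
With $\pi_\pm:=(1\pm\beta y_0)/2$, we have
\[
-G(h)=\bbE\big[h\big(\pi_+\one(\ell>1)+\pi_-\one(\ell>-1)-\one(\ell>0)\big)\big].
\]
Let $\ell_z=\ell+zh$, let $j\in\{-1,0,1\}$, and let $\psi$ be bounded and measurable. On $\{h\ne0\}$, the function $z(x)=(j-\ell(x))/h(x)$ has gradient $-(w+z(x)\nabla h)/h(x)$. The coarea formula therefore gives
\[
\bbE[\psi h\one(\ell_{z_2}>j)]-\bbE[\psi h\one(\ell_{z_1}>j)]
=\bbE[\psi|h|\one(z_1<z(x)<z_2)]
=\int_{z_1}^{z_2}\!\int_{\{\ell_z=j\}}\frac{\psi h^2f}{|\nabla\ell_z|}\,dS\,dz .
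\]
This proves the first claim.

On $\{U=\pm t\}$ we have $h=\pm a+\nu Y$, and on $\{U=0\}$ we have $h=\nu Y$. By Lemma~\ref{lem:slice}(c), the sum $\slice{h^2}_t+\slice{h^2}_{-t}$ differs from $2a^2\slice1_0+2\nu^2\slice{Y^2}_0$ by at most $CT(a^2+\nu^2)$. By Lemma~\ref{lem:slice}(a) and Cauchy--Schwarz,
\[
\slice{\one_Wh^2}_{\pm t}\le4(\varphi/t)^2\slice{Z^2h^2}_{\pm t}\le C(\varphi/t)^2(a^2+\nu^2).
\]
Now \eqref{eq:curv} follows from \eqref{eq:q} and $2p-1=\varsigma\beta$. The lower bounds follow from Lemma~\ref{lem:slice}(b).
\end{proof}

\subsection{Location and uniqueness of stationary points}

The estimate \eqref{eq:curv} is useful only if the misalignment $\varphi$ is a small fraction of the band width $t$. The next lemma shows that stationarity enforces this.

\begin{lemma}\label{lem:loc}
Suppose that $\delta/\beta\le c$, and let $\ell$ be a $\gamma$-balanced stationary point. With $\Lambda:=\eps N(w)^{k-2}/\smin^2$, we have
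\begin{equation}\label{eq:loc}
\Lambda\le C\delta^2t,\qquad pT\le C\delta,\qquad \varphi\le C(\delta/\beta)T,\qquad |\chi|>1/2 .
\end{equation}
If $\eta=0$, then $\varsigma=1$.
\end{lemma}
\begin{proof}
We test stationarity in the directions $U$ and $Z$. First, $G(U)=\bbE[q|U|\one(|U|<t)]$, and \eqref{eq:q} shows that $q\ge p$ on $\{UZ>0\}$. Lemma~\ref{lem:slice} thus gives
\begin{equation}\label{eq:GU}
cpT^2\le G(U)\le CT^2 .
\end{equation}
Next, by \eqref{eq:q} and the description of $W$,
\[
G(Z)=p\,\bbE[Z\sign(U)\one(|U|<t)]+\beta\,\bbE[|Z|\one_W\one(|U|<t)].
\]
The first expectation has absolute value at most $CT^2$, by Lemma~\ref{lem:slice}(c) and $\bbE|Z|\le1$. For the second, take the sign supplied by Lemma~\ref{lem:slice}(b). The set $W$ contains $\{\pm Z\ge c,\ \pm\varsigma U<0,\ |U|<c\varphi\}$, so
\begin{equation}\label{eq:GZ}
G(Z)\ge c\beta\min\{T,\varphi\}-CpT^2 .
\end{equation}

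Write $N=N(w)$. Stationarity provides $\zeta\in\partial\Omega(w)$ with $G(h)=\zeta^\top\nabla h$ for all $h$. Every such subgradient satisfies $\zeta^\top w=\eps N^k$ and $|\zeta|\le\eps N^{k-1}/\smin$. Consequently,
\[
G(U)=t\eps N^k>0,\qquad |\zeta|^2\le(\Lambda/t)\,G(U).
\]
By \eqref{eq:GU} we have $\eps N^k/t\le C$, and by \eqref{eq:N} we have $1/(Nt)\le\smax$. Hence
\[
\frac\Lambda t=\frac1{\smin^2}\Big(\frac{\eps N^k}{t}\Big)^{\frac{k-1}{k+1}}\Big(\frac{\eps}{Nt}\Big)^{\frac2{k+1}}\le C\delta^2 .
\]
Both $G(U)$ and $G(Z)$ are at most $|\zeta|$, so \eqref{eq:GU} and \eqref{eq:GZ} yield
\begin{equation}\label{eq:master}
pT^2+\beta\min\{T,\varphi\}\le C|\zeta|\le C\delta\sqrt{G(U)}\le C\delta T .
\end{equation}
For small $\delta/\beta$, the minimum must equal $\varphi$. This proves \eqref{eq:loc}, the last part because $1-\chi^2\le\varphi^2$.

Finally, suppose that $\eta=0$ and $\varsigma=-1$. Then $q=\one_W$, so $G(U)\le C\varphi^2$ by \eqref{eq:W}. Now \eqref{eq:master} gives $\varphi\le C\delta\varphi$. Thus $\varphi=0$ and $G(U)=0$, a contradiction.
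\end{proof}

\begin{theorem}\label{thm:lc}
There are constants $c_0,C>0$, depending only on $\gamma$, with the following property. Suppose that Assumption~\ref{ass:lc} holds, let the norm and $k\in[1,2]$ be arbitrary, and let
\begin{equation}\label{eq:radius}
0<\eps\le c_0\,(\beta\smin)^{k+1}/\smax .
\end{equation}
\begin{enumerate}
\item[(i)] The function $F$ has a unique global minimizer. It is $\gamma$-balanced and has error at most $\eta+C\delta<1/2$.
\item[(ii)] If $\eta=0$, there is no other $\gamma$-balanced stationary point.
\item[(iii)] If $\eta>0$, every other $\gamma$-balanced stationary point has error at least $1-\eta-C\delta>1/2$. For the Euclidean norm, none of them is a local minimizer.
\end{enumerate}
For the homogeneous problem with any log-concave density of mean zero, the same statements hold with absolute constants and without the qualifier ``$\gamma$-balanced''.
\end{theorem}
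\begin{proof}
For $c_0\le1$, condition \eqref{eq:radius} gives $\delta/\beta\le c_0^{1/3}$. We may therefore take $\delta/\beta$ as small as we need.

\emph{Existence.} We have $\eps/\smin^k\le\delta^{k+1}$, and $\ell^*(x)$ has density at most $C$. Hence
\[
F(\ell^*/\delta)\le\delta+\eta+\bbP[|\ell^*|<\delta]\le\eta+C\delta .
\]
Since $F\ge\err$, every $\ell$ with $F(\ell)\le\eta+C\delta$ disagrees with $y_0$ with probability at most $C\delta/\beta\le\gamma$, and so is $\gamma$-balanced. On this sublevel set, the regularizer bounds $w$, and balance then bounds $b$. A global minimizer therefore exists, and each one is a $\gamma$-balanced stationary point with error at most $\eta+C\delta$.

\emph{Stationary points with $\varsigma=-1$.} Let $\ell$ be such a point, and suppose that it is $\gamma$-balanced. By Lemma~\ref{lem:loc}, $\eta>0$. Outside $W$ we have $\sign\ell=-y_0$ almost surely. Thus \eqref{eq:err}, \eqref{eq:W} and \eqref{eq:loc} give $\err(\ell)\ge1-\eta-C\delta$.

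If the original norm is Euclidean, then $N(w)^2=w^\top Mw$ with $M\preceq\smin^{-2}I$. Since $k\le2$, we get $\nabla^2\Omega(w)\preceq\eps N^{k-2}M\preceq\Lambda I$. Let $h$ be linear and tangential. By \eqref{eq:curv} and \eqref{eq:loc},
\[
Q_\ell(h)+\Lambda\le t\,(-c\beta+C\delta+C\delta^2/\beta+C\delta^2)<0 .
\]
Points near $\ell$ are $(\gamma/2)$-balanced, and $t,\varphi,\chi,\Lambda,a,\nu^2$ vary continuously. A negative upper bound therefore persists near $\ell$. So $F$ is strictly concave on a segment through $\ell$, and $\ell$ is not a local minimizer.

\emph{Stationary points with $\varsigma=1$.} It remains to show that at most one of these is $\gamma$-balanced. For such a point $p\ge1/2$, so \eqref{eq:loc} gives $t=T\le C\delta$. Since $\ell=(\ell^*-\varphi Z)/(\chi t)$, the point lies in the convex set
\[
\mathcal K:=\{\alpha\ell^*+g:\ \alpha\ge1/(C_1\delta),\ g\text{ affine},\ \|g\|_P\le C_1\delta/\beta\},
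\]
where $C_1$ depends only on $\gamma$. We claim that $R$ is strictly convex on $\mathcal K$.

Take any $\ell=\alpha\ell^*+g\in\mathcal K$. We may assume that $\|g\|_P\le1$ and $\alpha\ge3$. Then $|w|$ lies between $\alpha-1$ and $\alpha+1$, so
\[
\frac1{2\alpha}\le t\le\frac2\alpha\le C\delta,\qquad \chi\ge\frac{\alpha-1}{\alpha+1}\ge\frac12 .
\]
The function $\ell$ is $\gamma$-balanced, because
\[
\bbP[\sign\ell\ne y_0]\le\bbP[|\ell^*|\le\alpha^{-1/2}]+\bbP[|g|\ge\alpha^{1/2}]\le C\alpha^{-1/2}\le\gamma .
\]
The linear map $\Pi h:=h-(u^\top\nabla h)U$ sends $\ell$ to $0$ and has norm at most $1+\|U\|_P\le C$. Hence
\[
\varphi=\|\Pi\ell^*\|_P=\|\Pi g\|_P/\alpha\le Ct\delta/\beta .
\]
Now \eqref{eq:curv} shows that, for every $h\ne0$,
\[
Q_\ell(h)\ge t\,(c\beta-C\delta-C\delta^2/\beta)(a^2+\nu^2)>0 .
\]
This proves the claim. As $\Omega$ is convex, $F$ is strictly convex on $\mathcal K$ and has at most one stationary point there. Statements (i)--(iii) follow.

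\emph{The homogeneous problem.} If $\bbE x=0$, the change of variables is linear and every nonzero linear function is $(1/\mathrm e)$-balanced. Take $\gamma=1/(2\mathrm e)$. Lemma~\ref{lem:loc} used stationarity only in the directions $U$ and $Z$, which are now linear. The proof thus applies within the space of linear functions.
\end{proof}

\begin{remark}
By \eqref{eq:err}, a classifier that is not $\gamma$-balanced improves on the error of the best constant classifier by less than $\beta\gamma$. Under \eqref{eq:radius}, any stationary point that improves on it by at least $\beta\gamma$ is therefore the global minimizer. For $k=1$, such a point solves the distributionally robust problem.
\end{remark}

\subsection{Sharpness of the radius}

We finally show that the right side of \eqref{eq:radius} cannot be enlarged by more than a constant factor over the class considered, whatever the values of $k$ and $\eta$. In the following example, $\smin=1$ and $\smax=S$.

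\begin{proposition}\label{prop:lc}
There is an absolute constant $C_0$ with the following property. Consider the homogeneous Euclidean problem with $x\sim\mathcal N(0,\operatorname{diag}(1,S^2))$ and $w^*=(1,0)$. If
\[
C_0\,\beta^{k+1}/S\le\eps\le\beta^{k+1}/C_0 ,
\]
then $F$ has a nonglobal local minimizer with error below $1/2$.
\end{proposition}
\begin{proof}
In isotropic coordinates, write $w=r(\cos\theta,\sin\theta)$ with $\theta\in[0,\pi/2]$, and let $U=w^\top x/r$. Then
\[
F=\eta+\frac{\beta\theta}\pi+\frac{m(\theta)^{k+1}r^k}k+\bbE[(1-ryU)\one(0<ryU<1)],
\]
where $m(\theta)^{k+1}:=\eps(\cos^2\theta+S^{-2}\sin^2\theta)^{k/2}\le1$. On $(0,\infty)$, the density of $yU$ lies between the standard normal density and twice that density. The last term therefore lies between $c\min\{1,1/r\}$ and $C/r$, with absolute constants. Comparing $r$ with $1/m(\theta)$, we find that $\Phi(\theta):=\min_{r\ge0}F$ satisfies
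\[
c_2\,m(\theta)\le\Phi(\theta)-\eta-\beta\theta/\pi\le C_2\,m(\theta)
\]
for absolute constants $c_2,C_2$. For large $C_0$ we have $\Phi<1$, so every minimizing $r$ is positive.

Fix $K\ge1$ with $c_2\sqrt K\ge C_2+1$. The hypothesis implies $S\ge C_0^2$. For large $C_0$ we thus have $S\ge2K$ and $\delta=(\eps S)^{1/(k+1)}\ge K\beta$. Let $\theta_1:=\arccos(K/S)\ge\pi/3$. Then
\[
m(\pi/2)=\delta/S,\qquad m(\theta_1)\ge\sqrt K\,\delta/S,\qquad \pi/2-\theta_1\le\pi K/(2S).
\]
It follows that $\Phi(\theta_1)-\Phi(\pi/2)\ge(\delta-K\beta/2)/S>0$.

The minimum of $\Phi$ on $[\theta_1,\pi/2]$ is therefore not attained at $\theta_1$. Nor is it attained at $\pi/2$, where $m'=0$ and $F_\theta=R_\theta>0$ by Lemma~\ref{lem:polar}. An interior minimizer gives a local minimizer of $F$ with error below $1/2$ and value at least $\eta+\beta/3$. It is not global, since $\Phi(0)\le\eta+C_2\eps^{1/(k+1)}<\eta+\beta/3$ for large $C_0$.
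\end{proof}

In this example $(x,y)$ and $(-x,-y)$ have the same distribution, so $F(w,b)=F(w,-b)$. The point constructed above therefore remains a stationary point when the intercept is free. It is $\frac12$-balanced, so \eqref{eq:radius} is sharp for the problem with an intercept as well.

\end{document}
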